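# The price of multi-layer FDR control

Claude

*Autonomous unpublished manuscript*

**Abstract**

When hypotheses can be grouped in several ways, it is natural to ask for one list of discoveries whose false discovery rate (FDR) is controlled for every grouping. The p-filter of Barber and Ramdas provides such a list, but it can discard every discovery of the Benjamini-Hochberg (BH) procedure, even when BH is run at a much stricter level. We determine how much has to be discarded.

We first show that *any* procedure with FDR at most $\gamma$ can be randomly pruned so that the FDR is at most $\alpha$ in each of $M$ layers, losing on average at most a fraction $M\gamma/(2\alpha)$ of its discoveries. No further assumption on dependence is needed, and the layers may depend on the data, so clusters and non-monotone filters are covered. For small levels, no procedure valid under positive dependence has a better worst-case guarantee, even in the leading constant. With independent, identically distributed null p-values the factor $M$ disappears. A second algorithm then controls every layer in finite samples and loses a fraction $\gamma/(2\alpha)+o(1)$, provided that $M$ is small compared with the number of discoveries. Both this constant and this range of $M$ are optimal.

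## 1 Introduction

A list of discoveries is seldom read only one item at a time. In a brain imaging study, the tests concern individual voxels and time points, while the conclusions concern regions, delays, or connected clusters of activity. Control of the false discovery rate (FDR) for the list does not carry over to these summaries. Suppose that 900 true discoveries form a single cluster and 20 false discoveries are scattered around it. Then about 2% of the reported voxels are false, and so are 20 of the 21 reported clusters.

Barber and Ramdas [4] posed this problem as *multi-layer FDR control*. Given $M$ partitions of the hypotheses, not necessarily nested, we want a single rejection set whose group-level FDR is at most $\alpha$ in each partition. Their p-filter achieves this for positively dependent p-values. They observed that it makes fewer discoveries than the Benjamini-Hochberg (BH) procedure, and that the loss was small in their simulations. This leaves open how much power the multi-layer requirement itself costs, and how that cost depends on $M$.

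We answer these questions by comparison with BH at a reference level $\gamma$. Define
$$
\Psi(\kappa)=\int_0^1(1-\kappa u)_+\,du=\begin{cases}1-\kappa/2,&\kappa\le1,\\ 1/(2\kappa),&\kappa\ge1.\end{cases}
$$
The table gives the largest expected fraction of BH's $R$ discoveries that a multi-layer procedure can be guaranteed to keep.

| Setting | Optimal fraction kept | Result |
|---|---|---|
| Positive dependence, $\alpha$ and $M\gamma$ small | $\approx\Psi(M\gamma/\alpha)$ | Theorems 1, 2 |
| Independence, $1\ll M\ll R$ | $\to\Psi(\gamma/\alpha)$ | Theorems 3, 4 |
| Independence, $M\gg R$ | of order $\alpha$ | Theorem 4 |

For example, take $\gamma=0.02$ and $\alpha=0.1$. Three layers can always be controlled while keeping 70% of the discoveries. Under independence, any fixed number of layers can be controlled while keeping nearly 90% of a long enough list. For the p-filter, the guaranteed fraction is zero (Proposition 1).

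The procedure behind the first row, the *peeling filter*, uses nothing about BH except its FDR guarantee. It therefore turns any FDR-controlling method into a multi-layer method. It also allows the layers to be chosen after seeing the data. The procedure behind the second row, the *probing filter*, uses a bandit algorithm to learn which layers need pruning.

**Related work** The p-filter was extended to weights, overlapping groups and arbitrary dependence in [17], to knockoff statistics in [13], and to e-values in [11, 21]. In these methods, each selected group must pass a threshold determined by the number of groups selected in its layer. For a single partition, Benjamini and Bogomolov [5] control the average false discovery proportion within the selected groups; see also [16]. Our procedures control their criterion too, in every layer. We are not aware of an earlier bound on the power attainable by arbitrary multi-layer procedures.

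Focused BH [14] and its weighted version [9] control the FDR after a prespecified filter is applied to the rejections. Under positive dependence, Focused BH requires a monotone filter. The FDR-linking theorem [20] removes this requirement at the cost of a factor of order $\log(1/\alpha)$. In both cases the p-value threshold is proportional to the number of *filtered* discoveries, so it can be far below the BH threshold. Cluster-level error has also been controlled through simultaneous confidence statements [15]. The e-closure principle [23] characterizes all procedures that control a given expected loss, but does not quantify their power.

We borrow several tools. Representing a rejection set by compound e-values is an idea from [12, 18, 21]. Randomized pruning appears in [10], and randomization by a single uniform variable appears in [22]. The continuous-time form of the peeling filter resembles the simultaneous eating algorithm of [8]. Our bandit rule is a version of the forecaster of [1], with the exploration and importance weighting of [2].

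**Outline** Section 2 sets up the problem. Section 3 introduces the peeling filter and shows that it is optimal under positive dependence. Section 4 treats independent p-values. Section 5 concludes, and all proofs are in Appendix A.

## 2 Background

We test $n$ hypotheses with p-values $P\in[0,1]^n$. The set of true nulls is $\mathcal H^0\subseteq[n]$, and $n_0=|\mathcal H^0|$. All levels lie in $(0,1)$.

### 2.1 The BH procedure

The FDR of a rejection set $\widehat S$ is $\mathbb E\big[|\widehat S\cap\mathcal H^0|/(1\vee|\widehat S|)\big]$. The BH procedure [6] at level $\gamma$ finds the largest $k$ such that at least $k$ p-values are at most $\gamma k/n$, and rejects those hypotheses. We write $\mathrm{BH}_\gamma(P)$ for its rejection set.

We consider two classes of distributions. In both, $\mathbb P\{P_i\le u\}\le u$ for all $i\in\mathcal H^0$ and $u\in[0,1]$.

- The class $\mathrm{pos}$ consists of the positively dependent (PRDS) distributions. For each $i\in\mathcal H^0$ and each nondecreasing set $D\subseteq[0,1]^n$, the function $u\mapsto\mathbb P\{P\in D\mid P_i\le u\}$ is nondecreasing where it is defined.
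- The class $\mathrm{ind}\subset\mathrm{pos}$ consists of the distributions in which all p-values are independent and the null p-values are identically distributed.

Throughout $\mathrm{pos}$, the FDR of $\mathrm{BH}_\gamma$ is at most $\gamma n_0/n$ [4, 7].

### 2.2 Multi-layer FDR and the p-filter

Layer $m\in[M]$ is a partition $A^m_1,\dots,A^m_{G_m}$ of $[n]$. A set $S$ selects the groups $S_m=\{g:S\cap A^m_g\neq\varnothing\}$. Its false discovery proportion in layer $m$ is
$$
\mathrm{FDP}_m(S)=\frac{|\{g\in S_m:A^m_g\subseteq\mathcal H^0\}|}{1\vee|S_m|}.
$$
Multi-layer control at level $\alpha$ means that $\mathbb E[\mathrm{FDP}_m(\widehat S)]\le\alpha$ for every $m$. The usual FDR is included by taking one layer to consist of singletons.

The Simes p-value [19] of a group $A$ is $\min_k|A|P_{A,(k)}/k$, where $P_{A,(k)}$ is the $k$th smallest p-value in the group. The p-filter rejects a hypothesis if, in each layer $m$, its group has Simes p-value at most $t_m$. It uses the largest thresholds that satisfy $t_m\le\alpha(1\vee|\widehat S_m|)/G_m$ for all $m$.

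### 2.3 Measuring the price

Fix $\alpha$ and $\gamma$. For a class $\mathcal P$ of distributions, define the *optimal retention* $\rho_{\mathcal P}(M,R_0)$ as the supremum of the numbers $\rho$ with the following property. For every $n$ and every choice of $M$ partitions of $[n]$, some possibly randomized procedure $p\mapsto\widehat S(p)$ has multi-layer control at level $\alpha$ throughout $\mathcal P$, and satisfies
$$
\mathbb E\big|\widehat S(p)\cap\mathrm{BH}_\gamma(p)\big|\ \ge\ \rho\,|\mathrm{BH}_\gamma(p)|\qquad\text{whenever }|\mathrm{BH}_\gamma(p)|\ge R_0. \tag{1}
$$
The expectation in (1) is over the randomness of the procedure. The procedure need not be monotone or symmetric, and it may reject hypotheses that BH does not.

Since layers can be repeated, $\rho_{\mathcal P}$ is nonincreasing in $M$. Also $\rho_{\mathcal P}\ge\alpha$, because we may report $\mathrm{BH}_\gamma(p)$ with probability $\alpha$ and nothing otherwise.

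### 2.4 The p-filter may discard every discovery

**Proposition 1.** *Let $M\ge1$, and let $L$ be an integer with $L>2\alpha/(M\gamma)$. There are $M$ partitions into groups of equal size, and a vector $p$, such that $\mathrm{BH}_\gamma(p)$ has $ML2^L$ elements and the p-filter at level $\alpha$ rejects none of them.*

In this example, the numbers of discoveries per group span many scales. The groups with the fewest discoveries fail the threshold. Removing them lowers the threshold, so the next scale fails, and so on.

## 3 Multi-layer control from any FDR procedure

### 3.1 Layers as weights

We work with a wider notion of layer. A *weight rule* $w$ assigns to each $S\subseteq[n]$ a vector $w(S)\ge0$ that is supported on $S$ and has total mass at most one. Its false discovery proportion is
$$
\mathrm{FDP}^w(S)=\sum_{i\in\mathcal H^0}w_i(S).
$$
The rule may depend on the data in any way. Here are three examples.

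- **Partitions.** For $i\in S\cap A^m_g$, put
$$
w^m_i(S)=\frac1{|S_m|\cdot|S\cap A^m_g|}. \tag{2}
$$
Then $\mathrm{FDP}^{w^m}$ is the average, over the selected groups, of the proportion of false discoveries within the group. This is the criterion of [5]. A selected null group has proportion one, so $\mathrm{FDP}_m\le\mathrm{FDP}^{w^m}$.
- **Clusters.** Use (2) with the groups replaced by the connected components of $S$ in a graph, or by the output of any clustering algorithm applied to $S$. Then $\mathrm{FDP}^w$ bounds the proportion of reported clusters that contain no signal.
- **Filters.** Let $w(S)$ be uniform on a subset $\mathfrak F(S)\subseteq S$, or zero if that subset is empty. Examples are the peaks of $S$, or its most specific nodes in a directed acyclic graph. Then $\mathrm{FDP}^w$ is the false discovery proportion after filtering.

### 3.2 The peeling filter

The input is a vector of data-dependent *budgets* $e_i\in[0,\infty)$ satisfying
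$$
\mathbb E\Big[\sum_{i\in\mathcal H^0}e_i\Big]\le1. \tag{3}
$$
Equivalently, $ne_1,\dots,ne_n$ are compound e-values. If $\widehat B$ is any rejection set with FDR at most $\gamma$, then (3) holds for
$$
e_i=\frac{\mathbf 1\{i\in\widehat B\}}{\gamma\,(1\vee|\widehat B|)}. \tag{4}
$$

Each layer continuously charges the current discoveries, in proportion to the weight it gives them. A discovery leaves when its budget is used up, and the weights are then recomputed. We report the set that remains at a uniformly random time.

---

**Algorithm 1** The peeling filter

**Input:** budgets $e_i$; weight rules $w^1,\dots,w^M$; levels $\alpha_1,\dots,\alpha_M$; a norm $\|\cdot\|$ on $\mathbb R^M$, either $\ell_\infty$ or $\ell_1$.

**Initialize:** $S=\{i:e_i>0\}$, time $u=0$, and loads $z_i=(z^1_i,\dots,z^M_i)=0$. Draw $U\sim\mathrm{Uniform}[0,1]$, independently of the input.

**Repeat until** $u=U$:

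1. Holding $S$ fixed, increase $u$ at unit speed and each $z^m_i$ at speed $w^m_i(S)/\alpha_m$. Stop when $u=U$ or when $\|z_i\|=e_i$ for some $i\in S$.
2. Remove from $S$ every $i$ with $\|z_i\|=e_i$.

**Output:** $\widehat S=S$.

---

Every pass except possibly the last removes a hypothesis. With the budgets (4), each weight rule is therefore evaluated at most $|\widehat B|+1$ times.

**Theorem 1.** *Let the budgets satisfy (3), and let the weight rules be arbitrary.*

*(a) With either norm, $\mathbb E[\mathrm{FDP}^{w^m}(\widehat S)]\le\alpha_m$ for every $m$. With the $\ell_1$ norm,*
$$
\mathbb E\Big[\sum_{m=1}^M\frac{\mathrm{FDP}^{w^m}(\widehat S)}{\alpha_m}\Big]\le1.
$$

*(b) Use the budgets (4), and put $\kappa=\sum_m\gamma/\alpha_m$. With either norm, $\widehat S\subseteq\widehat B$ and $|\widehat S|\ge(1-\kappa U)|\widehat B|$. In particular,*
$$
\mathbb E\big[\,|\widehat S|\ \big|\ \text{data}\,\big]\ge\Psi(\kappa)\,|\widehat B|.
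$$

The base set may come from BH, from the knockoff filter [3], or from any other method that controls the FDR. The weight rules may be designed after inspecting the data, as long as this happens before $U$ is drawn. With the $\ell_1$ norm and a common level $\alpha$, part (a) gives $\mathbb E[\max_m\mathrm{FDP}^{w^m}(\widehat S)]\le\alpha$. One may then also choose which of the $M$ layers to report after seeing $\widehat S$.

### 3.3 Optimality under positive dependence

With the budgets (4), the peeling filter uses neither the sizes of the p-values nor their positive dependence. For small levels, this information cannot improve the worst case.

**Theorem 2.** *Let $\kappa=M\gamma/\alpha$, and suppose that $a=\max\{\alpha,M\gamma\}\le1/9$. For every $R_0$,*
$$
\Psi(\kappa)\ \le\ \rho_{\mathrm{pos}}(M,R_0)\ \le\ \Psi(\kappa)+4\sqrt a\,\min\{\Psi(\kappa),\,1-\Psi(\kappa)\}.
$$
*The upper bound already holds for partitions into groups of equal size.*

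Thus, as $a\to0$, both the fraction kept and the fraction lost are determined up to a factor $1+o(1)$. The upper bound asks only for group-level FDR control in fixed partitions. In this regime, the further guarantees of Theorem 1 come at no first-order cost.

### 3.4 Comments on power and randomization

Theorem 1(b) is a worst-case bound, and the $\ell_\infty$ version can keep much more. Consider partition layers with weights (2). Suppose that $S^*\subseteq\widehat B$ satisfies
$$
|S^*_m|\cdot|S^*\cap A^m_g|\ \ge\ \gamma|\widehat B|/\alpha_m\qquad\text{for all }m\text{ and all }g\in S^*_m.
$$
As long as $S\supseteq S^*$, each load of each $i\in S^*$ grows at speed at most $e_i$. No such load reaches $e_i$ before time one, so $S^*\subseteq\widehat S$ almost surely. In particular, suppose that $\gamma\le\min_m\alpha_m$ and that, in each layer, $\widehat B$ is evenly spread over the groups it selects. Then nothing is lost, whatever the value of $M$.

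For an uneven example, let $\widehat B$ consist of one cluster of 900 voxels and 100 isolated voxels. Take $\gamma=0.02$ and a single cluster layer with $\alpha=0.1$. Each budget is $1/20$. The isolated voxels are charged at speed $1/10.1$, so they leave at time $0.505$. The large cluster is always reported, and the isolated voxels are reported with probability $0.505$.

The exit times are determined by the input and can be published with the list. The guarantee, however, is an average over $U$, so $U$ must be drawn only once.

## 4 Many layers under independence

### 4.1 The probing filter

The peeling filter pays for all $M$ layers because it cannot tell which of them gives high weight to false discoveries. When the nulls are exchangeable, this can be learned from the positions of the hypotheses that were *not* rejected.

In this section the partitions are fixed in advance. We assume that the base set $\widehat B$ satisfies
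$$
\sigma(\widehat B)\overset d=\widehat B\ \text{ for every permutation }\sigma\text{ that fixes each non-null},\qquad \mathrm{FDR}(\widehat B)\le\gamma\,\frac{n_0}n. \tag{5}
$$
This holds for $\mathrm{BH}_\gamma$ throughout $\mathrm{ind}$. It also holds for $\mathrm{BH}_\gamma$ under any distribution in $\mathrm{pos}$ that is invariant under permutations of the null coordinates.

We maintain a set $Q$ of hypotheses that have not yet been inspected. The current discoveries are $S=\widehat B\cap Q$. A *probe* of layer $m$ has three steps.

1. Put the groups of layer $m$ in a uniformly random order, and independently put the members of each group in a uniformly random order.
2. Inspect the elements of $Q$ in the resulting order, until an element of $\widehat B$ is found or $Q$ is exhausted.
3. Delete all inspected elements from $Q$.

A probe ends at $i\in S$ with probability exactly $w^m_i(S)$, as defined in (2). If it finds a discovery much sooner than a search among nulls would, that discovery is unlikely to be false. Long probes therefore indicate a layer that needs pruning. Since all probes together make at most $n$ inspections, a rule that seeks out long probes leaves few of them in any layer.

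---

**Algorithm 2** The probing filter

**Input:** a base set $\widehat B$ of size $R$; $M$ partitions; levels $\gamma,\alpha$; a constant $\delta\in(0,1/3)$. If $R=0$, output $\varnothing$.

**Initialize:** $Q=[n]$, $Y_1=\dots=Y_M=0$, and
$$
c=\frac n{\delta\gamma R},\qquad T=\left\lceil\frac{1+\delta}{1-3\delta}\cdot\frac{\gamma R+2M/\delta^2}\alpha\right\rceil.
$$
Draw $K$ uniformly from $\{0,\dots,T-1\}$.

**For** $k=1,\dots,K$:

1. Find the unique $z>\max_mY_m$ for which the numbers $\pi_m=M/(\delta^2(z-Y_m)^2)$ sum to one. Draw a layer $m_k$ from the probabilities $q_m=(1-\delta)\pi_m+\delta/M$.
2. Probe layer $m_k$. If the probe makes $N$ inspections, its *gain* is $g=\min\{N/c,1\}$.
3. Add $g/q_{m_k}$ to $Y_{m_k}$.

**Output:** $\widehat S=\widehat B\cap Q$.

---

**Theorem 3.** *Under (5), the probing filter satisfies*
$$
\mathbb E[\mathrm{FDP}_m(\widehat S)]\le\mathbb E[\mathrm{FDP}^{w^m}(\widehat S)]\le\alpha\qquad\text{for every }m.
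$$
*For every base set of size $R\ge1$, we have $\mathbb E[\,|\widehat S|\mid\widehat B\,]\ge R\,\Psi(T/R)$ and*
$$
\mathbb E\big[\,|\widehat B\setminus\widehat S|\ \big|\ \widehat B\,\big]\le\frac{1+\delta}{1-3\delta}\left(\frac\gamma{2\alpha}R+\frac M{\alpha\delta^2}\right).
$$

Each additional layer now costs a fixed *number* of discoveries, whereas under positive dependence it costs a fixed *fraction*. The fixed number is large, so the peeling filter has the better guarantee for short lists.

The proof uses a bandit bound that does not depend on the number of rounds.

**Lemma 1.** *In rounds $k=1,\dots,T$, let $g_k\in[0,1]^M$ be a random vector. Choose $m_k$ and update $Y$ by steps 1 and 3 of Algorithm 2, with gain $g_k(m_k)$. Suppose that $g_k$ and $m_k$ are independent given the earlier rounds, and that $\sum_kg_k(m_k)\le W$ almost surely. Then*
$$
\max_m\ \mathbb E\Big[\sum_{k=1}^Tg_k(m)\Big]\le\frac{W+2M/\delta}{1-3\delta}.
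$$

### 4.2 Optimality under independence

**Theorem 4.** *Fix $\alpha,\gamma\in(0,1/2]$.*

*(a) If $M/R_0\to0$, then $\liminf\rho_{\mathrm{ind}}(M,R_0)\ge\Psi(\gamma/\alpha)$. If also $M\to\infty$, then*
$$
\rho_{\mathrm{ind}}(M,R_0)\to\Psi(\gamma/\alpha).
$$

*(b) If $R_0\to\infty$ and $M/R_0\to\infty$, then $\limsup\rho_{\mathrm{ind}}(M,R_0)\le2\mathrm e\,\alpha$.*

The probing filter, with $\delta$ decreasing slowly to zero, is therefore asymptotically optimal when $1\ll M\ll R_0$. Once the layers far outnumber the discoveries, no procedure improves by more than a constant factor on reporting the BH list with probability $\alpha$.

## 5 Conclusion

Multi-layer FDR control can be obtained from ordinary FDR control by random pruning. Under positive dependence its worst-case price grows linearly in the number of layers. Under independence, all layers together cost no more than one layer does under positive dependence, until their number approaches the number of discoveries.

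These statements have three limits. Both procedures are randomized. We measure power by the individual discoveries retained, so the results do not address the detection of groups whose members are each too weak to be found. Finally, optimality is in the worst case over partitions and inputs, and our procedures need not dominate the p-filter on a given data set.

## A Proofs

In the constructions below, p-values take only two values, $t$ and $1$. For $X\subseteq[n]$, let $p^X$ equal $t$ on $X$ and $1$ elsewhere. Note that
$$
\mathrm{BH}_\gamma(p^X)=X\qquad\text{whenever }nt\le\gamma|X|. \tag{6}
$$

### A.1 Proof of Theorem 1

Run the process up to time one, and let $S(u)$ and $z_i(u)$ be its state at time $u$. This path does not depend on $U$, and $\widehat S=S(U)$. A hypothesis outside $S(u)$ has weight zero, so its loads stop growing when it leaves. Hence $\|z_i(u)\|\le e_i$ for all $i$ and $u$, with equality if $i\notin S(u)$.

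Conditionally on the input,
$$
\frac{\mathbb E[\mathrm{FDP}^{w^m}(\widehat S)\mid\text{input}]}{\alpha_m}=\sum_{i\in\mathcal H^0}\int_0^1\frac{w^m_i(S(u))}{\alpha_m}\,du=\sum_{i\in\mathcal H^0}z^m_i(1).
$$
With either norm, the right side is at most $\sum_{i\in\mathcal H^0}e_i$. With the $\ell_1$ norm, so is its sum over $m$. Taking expectations and using (3) proves (a).

Each weight vector has mass at most one, so
$$
\sum_{i\notin S(u)}e_i=\sum_{i\notin S(u)}\|z_i(u)\|\le\sum_m\sum_iz^m_i(u)\le u\sum_m\frac1{\alpha_m}.
$$
For the budgets (4), we have $S(0)=\widehat B$, and this inequality reads $|\widehat B\setminus S(u)|\le\kappa u|\widehat B|$. Thus $|S(u)|\ge(1-\kappa u)_+|\widehat B|$. Integrating over $u$ proves (b). ∎

### A.2 Proof of Theorem 2

The lower bound is Theorem 1 with $\widehat B=\mathrm{BH}_\gamma(P)$ and weights (2). For the upper bound we use a counting fact.

**Lemma 2.** *Suppose that $D$ groups are selected in some layer, of which $k_j$ have type $j$, for disjoint types $j=0,\dots,l$. Put $v_j=k_j/(1\vee D)$. Let $K>0$ and $\xi\ge0$ satisfy $k_l\le K$ and $D-\sum_{j\le l}k_j\le\xi K$. Then $k_l/K\le\sum_{j\le l}v_j+\xi$.*

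*Proof.* We may assume $D\ge1$. Let $v=\sum_{j\le l}v_j$. Then $1-v\le\xi K/D$, so $(k_l/K)(1-v)\le\xi k_l/D\le\xi$. Also $(k_l/K)v\le v$. Add the two inequalities. ∎

**The template.** Fix integers $L\ge1$ and $\Lambda\ge2$, and a number $y\in(0,1]$. Put
$$
h=\Lambda^L,\qquad R=\lceil MLh/y\rceil,\qquad G=\Lambda R,\qquad K_l=\Lambda^{L-l+1},\qquad\xi=\frac1{\Lambda-1}.
$$
Choose disjoint sets $C_{m,l}\subseteq[R]$ of size $h$, for $m\in[M]$ and $l\in[L]$. For each $m$, divide $[R]$ into *$m$-blocks* as follows. Each $C_{m,l}$ is cut into $K_l$ blocks of equal size. All remaining points, if there are any, form one further block. Summing a geometric series gives
$$
1+\sum_{j>l}K_j\le\xi K_l. \tag{7}
$$

**The hypotheses.** Index the hypotheses by $[G]^M\times[R]$. Layer $m$ groups them by their $m$th coordinate. Put $t=\gamma R/n$.

A *placement* $\phi$ consists of a permutation $\sigma$ of $[R]$ and, for each $m$, an injection $\phi_m$ from the $m$-blocks into $[G]$. It sends $j\in[R]$ to the hypothesis whose last coordinate is $\sigma(j)$ and whose $m$th coordinate is the image under $\phi_m$ of the $m$-block containing $j$. The image $X(\phi)$ has $R$ elements, so $\mathrm{BH}_\gamma(p^{X(\phi)})=X(\phi)$ by (6).

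Take $\Lambda\ge3$, and fix any procedure with multi-layer control throughout $\mathrm{pos}$. Apply it to $p^{X(\phi)}$, with $\phi$ uniform over all placements. A group in layer $m$ has type $l\ge1$ if it is the image of a block of $C_{m,l}$, and type $0$ if it is not in the range of $\phi_m$. At most one group has no type.

Let $v_{m,l}$ be the proportion of the selected groups in layer $m$ that have type $l$. Let $f_{m,l}$ be the fraction of the image of $C_{m,l}$ that is rejected. The blocks of $C_{m,l}$ have equal size, so $f_{m,l}$ is at most the number of selected groups of type $l$ divided by $K_l$. Lemma 2 and (7) give
$$
f_{m,l}\le v_{m,0}+\dots+v_{m,l}+\xi. \tag{8}
$$

**A distribution under which $C_{m,l}$ is null.** Fix $m$ and $l\ge1$, and a set $\mathcal N\subseteq[G]$ of size $G-R$. Declare a hypothesis null if its $m$th coordinate lies in $\mathcal N$. Then $n_0=(1-1/\Lambda)n$.

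Call $\phi$ *compatible* with $\mathcal N$ if $\phi_m$ maps the blocks of $C_{m,l}$ into $\mathcal N$ and all other $m$-blocks outside $\mathcal N$. Such placements exist because there are at most $R$ blocks. Draw a Poisson number of independent, uniformly random compatible placements, with mean
$$
\lambda=tn_0/h=(1-1/\Lambda)\gamma R/h.
$$
Let $X$ be the union of their images, and set $P=p^X$.

We check that this distribution lies in $\mathrm{pos}$. By symmetry, one compatible placement covers a given null $i$ with probability $h/n_0$. Hence $\mathbb P\{P_i=t\}=1-\mathrm e^{-t}\le t$.

The placements that cover $i$ and those that do not form independent Poisson processes. Let $X'$ be the union of the images of the latter. Then $X'$ is independent of $P_i$. Moreover $X=X'$ when $P_i=1$, and $X\supseteq X'$ when $P_i=t$. For every nondecreasing set $D$, it follows that
$$
\mathbb P\{P\in D\mid P_i=t\}\le\mathbb P\{p^{X'}\in D\}=\mathbb P\{P\in D\mid P_i=1\}.
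$$
This implies the PRDS condition.

**Using FDR control.** For each $\mathcal N$, the procedure has $\mathbb E[\mathrm{FDP}_m]\le\alpha$. Average over a uniformly random $\mathcal N$, and keep only the event that exactly one placement $\phi$ is drawn. This event has probability $\lambda\mathrm e^{-\lambda}$.

On this event, $(\mathcal N,\phi)$ is uniform over compatible pairs. Every placement is compatible with the same number of sets, so $\phi$ is uniform over all placements. Given $\phi$, every group of type $l$ is null. There are at least $G-R$ groups of type $0$, and the non-null ones form a uniformly random subset of a fixed size at most $R$. Each group of type $0$ is therefore null with probability at least $1-R/(G-R)=1-\xi$.

Given $\phi$, the output of the procedure is independent of $\mathcal N$. Hence
$$
\mathbb E[v_{m,0}+v_{m,l}]\le\beta,\qquad\text{where }\beta=\frac{\alpha\mathrm e^\lambda}{\lambda(1-\xi)}.
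$$
This expectation is under a uniform placement, which is the same distribution for every $(m,l)$. By (8), $\mathbb E[f_{m,l}]\le l\beta+\xi$. Therefore
$$
\frac{\mathbb E|\widehat S\cap X(\phi)|}R\le1-\frac{MLh}R+\frac{Mh}R\left(\beta\,\frac{L(L+1)}2+L\xi\right).
$$
Once $R\ge R_0$, the right side is an upper bound on $\rho_{\mathrm{pos}}(M,R_0)$.

**Choosing the parameters.** Take $y=\min\{1,\kappa\}$, so that $M\gamma/y=a$ and $\alpha/a=y/\kappa$. As $\Lambda\to\infty$, we have $R\to\infty$, $MLh/R\to y$ and $\lambda\to aL$. Thus
$$
\rho_{\mathrm{pos}}(M,R_0)\le1-y+\frac{y^2}{2\kappa}\,\mathrm e^{aL}\Big(1+\frac1L\Big).
$$
Take $L=\lceil a^{-1/2}\rceil$. For $a\le1/9$, we have $\mathrm e^{aL}(1+1/L)\le\mathrm e^{2\sqrt a+a}\le1+4\sqrt a$. Finally, $\Psi(\kappa)=1-y+y^2/(2\kappa)$, and $y^2/(2\kappa)=\min\{\Psi(\kappa),1-\Psi(\kappa)\}$. ∎

### A.3 Proof of Proposition 1

Use the construction of Section A.2 with $\Lambda=2$ and $y=1$, and let $p=p^{X(\phi)}$ for any placement $\phi$. Then $R=ML2^L$, and the sets $C_{m,l}$ cover $[R]$.

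A group of type $0$ has Simes p-value one and cannot be selected. A group of type $l\ge1$ contains $h/K_l$ points of $X(\phi)$, so its Simes p-value is
$$
\frac{t\,n/G}{h/K_l}=\frac{\gamma MLK_l}G.
$$
Suppose that the p-filter selects a group of some type $l\ge1$ in layer $m$, and take the smallest such $l$. By (7) with $\xi=1$, it selects at most $2K_l$ groups in that layer. Hence $\gamma MLK_l/G\le t_m\le2\alpha K_l/G$, which contradicts the choice of $L$.

Every point of $X(\phi)$ lies in a group of type at least one in some layer. So no point of $X(\phi)$ is rejected. ∎

### A.4 Proof of Theorem 3

Each probe removes at most one element of $\widehat B$, so $|\widehat S|\ge(R-K)_+$. We may write $K=\lfloor TU\rfloor$ with $U$ uniform on $[0,1)$. The two power bounds follow from $K\le TU$ and $\mathbb E[K]=(T-1)/2$.

For FDR control, we may assume $n_0\ge1$. Condition on $\widehat B\setminus\mathcal H^0$ and on $V=|\widehat B\cap\mathcal H^0|$, and suppose that $R\ge1$. This fixes $R$, $c$ and $T$. By (5), $\widehat B\cap\mathcal H^0$ is now a uniformly random $V$-subset of $\mathcal H^0$. Until the last step, all probabilities are conditional in this way.

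Run the algorithm for $T$ rounds, and let $S^{(k)}$ be the set of current discoveries after round $k$. The output is $S^{(K)}$, with $K$ independent of this run. Let $\varphi_k(m)$ be the probability that a probe of layer $m$, made after $k-1$ rounds, ends at a false discovery. By the definition of a probe,
$$
\mathbb E[\mathrm{FDP}^{w^m}(\widehat S)]=\frac1T\sum_{k=1}^T\mathbb E[\mathrm{FDP}^{w^m}(S^{(k-1)})]=\frac1T\sum_{k=1}^T\varphi_k(m). \tag{9}
$$

**An equivalent experiment.** The algorithm inspects each hypothesis at most once. Its next choice depends only on earlier answers and on independent randomness. The answers at successive inspections of nulls are therefore draws without replacement from $V$ ones and $n_0-V$ zeros.

We may thus generate these answers from a uniformly random binary word $\omega=(\omega_1,\dots,\omega_{n_0})$ with $V$ ones. The $s$th null to be inspected is declared to be in $\widehat B$ if and only if $\omega_s=1$. This representation also applies to $k-1$ rounds followed by one probe of layer $m$, so it preserves $\varphi_k(m)$.

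In this experiment, let round $k$ run a trial probe of every layer. Each trial has its own independent ordering, and all trials start from the same set $Q$ and the same position in $\omega$. Let $g_k(m)$ be the gain of the trial for layer $m$. The layer $m_k$ is drawn independently of these orderings, and its trial becomes the real probe.

For every fixed $\omega$, Lemma 1 applies with $W=n/c=\delta\gamma R$, because the real probes make at most $n$ inspections in total. Hence
$$
\mathbb E\Big[\sum_{k=1}^Tg_k(m)\ \Big|\ \omega\Big]\le\frac{\delta\gamma R+2M/\delta}{1-3\delta}\le\frac{\delta\alpha T}{1+\delta}. \tag{10}
$$

**Comparing errors with gains.** Fix $k$ and $m$. Let $E_s$ be the event that the trial for layer $m$ in round $k$ reads $\omega_s$ during its first $\lfloor c\rfloor$ inspections. Then $\sum_s\mathbf 1_{E_s}\le c\,g_k(m)$.

The event $E_s$ depends on $\omega$ only through $\omega_1,\dots,\omega_{s-1}$. Exchanging the letters in positions $s$ and $n_0$ therefore gives
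$$
\mathbb E[\omega_s\mathbf 1_{E_s}]=\mathbb E[\omega_{n_0}\mathbf 1_{E_s}].
$$
Suppose that the trial ends at a false discovery. Either it makes more than $c$ inspections, in which case $g_k(m)=1$, or $\omega_s\mathbf 1_{E_s}=1$ for some $s$. Thus
$$
\varphi_k(m)\le\mathbb E[g_k(m)]+\sum_s\mathbb E[\omega_s\mathbf 1_{E_s}]\le\mathbb E\big[(1+c\,\omega_{n_0})\,g_k(m)\big].
$$
Sum over $k$, and use (9), (10) and $\mathbb E[\omega_{n_0}]=V/n_0$. This gives
$$
\mathbb E[\mathrm{FDP}^{w^m}(\widehat S)]\le\Big(1+\frac{cV}{n_0}\Big)\frac{\delta\alpha}{1+\delta}=\frac\alpha{1+\delta}\Big(\delta+\frac n{\gamma n_0}\cdot\frac V{1\vee R}\Big).
$$
The final bound also holds when $R=0$. Now remove the conditioning. By (5), $\mathbb E[V/(1\vee R)]\le\gamma n_0/n$, so the right side has mean at most $\alpha$. ∎

### A.5 Proof of Lemma 1

Put $A=M/\delta^2$, and define
$$
\Phi(Y)=\min_{z>\max_mY_m}\Big\{z+\sum_m\frac A{z-Y_m}\Big\}.
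$$
Then $\Phi(0)=2M/\delta$ and $\Phi(Y)\ge\max_mY_m$. The minimizer is the value $z$ used by the algorithm.

Consider one round, with gain vector $g$. Write $d_m=z-Y_m$, so that $\pi_m=A/d_m^2$. By the inequality of arithmetic and geometric means,
$$
q_md_m=\frac{(1-\delta)A}{d_m}+\frac{\delta d_m}M\ge2\sqrt{\frac{1-\delta}\delta}\ge2,\qquad\frac2{d_m}=2\delta\sqrt{\frac{\pi_m}M}\le\delta\Big(\pi_m+\frac1M\Big).
$$
If layer $m$ is chosen, then $Y_m$ increases by $x=g(m)/q_m\le d_m/2$. The old value of $z$ remains feasible. So $\Phi$ increases by at most
$$
\frac A{d_m-x}-\frac A{d_m}=\frac{\pi_mx}{1-x/d_m}\le\pi_mx\Big(1+\frac{2x}{d_m}\Big).
$$
Average over the choice of layer, given $g$ and the earlier rounds. Using $g(m)^2\le g(m)$ and $\pi_m\le q_m/(1-\delta)$, the expected increase is at most
$$
\sum_m\pi_mg(m)+\frac\delta{1-\delta}\sum_m\Big(\pi_m+\frac1M\Big)g(m)\le\frac1{(1-\delta)^2}\sum_mq_mg(m)+\frac\delta{1-\delta}\cdot\frac1M\sum_mg(m).
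$$

Let $\Gamma=\max_m\mathbb E[\sum_kg_k(m)]$. The final value of $Y_m$ has mean $\mathbb E[\sum_kg_k(m)]$, so the final value of $\Phi$ has mean at least $\Gamma$. Summing over the rounds gives
$$
\Gamma\le\frac{2M}\delta+\frac W{(1-\delta)^2}+\frac\delta{1-\delta}\,\Gamma.
$$
Hence $(1-\delta)(1-2\delta)\Gamma\le W+2M/\delta$. Since $(1-\delta)(1-2\delta)\ge1-3\delta$, the lemma follows. ∎

### A.6 Proof of Theorem 4

**Part (a), lower bound.** Apply Theorem 3 to $\mathrm{BH}_\gamma$. For fixed $\delta$, if $M/R_0\to0$, then uniformly over $R\ge R_0$,
$$
\frac TR\to\frac{1+\delta}{1-3\delta}\cdot\frac\gamma\alpha.
$$
Now let $\delta\to0$ and use the continuity of $\Psi$.

**Part (a), upper bound.** Put $\kappa=\gamma/\alpha$, $y=\min\{1,\kappa\}$ and $a=\max\{\alpha,\gamma\}=\gamma/y\le1/2$. Fix integers $L\ge1$ and $\Lambda\ge3$, and set
$$
x=\frac yL,\qquad\eta_l=\frac{2a(L-l+1)}{L+2}\in(0,1)\quad\text{for }l\in[L].
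$$
We construct $M_0=\Lambda^{L-1}$ layers. The construction depends on an integer $r$ that tends to infinity, and $t=1/r$.

The hypotheses consist of disjoint sets $C_*,C_1,\dots,C_L$. The set $C_*$ contains $\lceil(1-y)r\rceil$ non-nulls, each with p-value $t$. The set $C_l$ consists of $\Lambda^{l-1}$ pieces, numbered from zero, each of size $\lceil x\eta_lr^2\Lambda^{1-l}\rceil$.

In layer $m\in[M_0]$, the members of piece number $m\bmod\Lambda^{l-1}$ of each $C_l$ are singleton groups. All other hypotheses form one group. For each $l$, every piece of $C_l$ is used by the same number of layers.

Let $s_l=t/(\eta_l+t(1-\eta_l))$. Independently declare each member of $C_l$ to be non-null with probability $(1-\eta_l)s_l$, and in that case give it p-value $t$. Each null independently has p-value $t$ with probability $t$, and $1$ otherwise. Given the set of nulls, this distribution lies in $\mathrm{ind}$. So any procedure with multi-layer control throughout $\mathrm{ind}$ also has it under this mixture.

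Let $X=\{i:P_i=t\}$. Under the mixture, the members of $C_l$ belong to $X$ independently, each with probability $s_l\sim t/\eta_l$. Given all the p-values, a member of $C_l$ is null with probability $\eta_l$ if it is in $X$, and with probability one otherwise.

In layer $m$, give type $0$ to the singleton groups outside $X$, and type $l$ to the singleton groups in $X\cap C_l$. Let $v_{m,l}$ be the proportion of the selected groups that have type $l$. FDR control gives
$$
\mathbb E\Big[v_{m,0}+\sum_{l=1}^L\eta_lv_{m,l}\Big]\le\alpha. \tag{11}
$$

By Chebyshev's inequality, there is an event $\mathcal G$, with probability tending to one, on which every piece of every $C_l$ contains $(1+o(1))\,xr\Lambda^{1-l}$ points of $X$. On $\mathcal G$ we have $|X|=(1+o(1))r$. Also
$$
\frac{nt}r\to x\sum_l\eta_l=\gamma\,\frac{L+1}{L+2}<\gamma.
$$
For large $r$, (6) therefore shows that $\mathrm{BH}_\gamma(P)=X$ on $\mathcal G$.

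Let $f_{m,l}$ be the fraction of the groups of type $l$ in layer $m$ that are selected. Since $1/(\Lambda-1)<2/\Lambda$, Lemma 2 applies on $\mathcal G$ for large $r$ with $\xi=2/\Lambda$. Summing over $l$ and using $2a\le1$, we obtain
$$
\sum_lf_{m,l}\le Lv_{m,0}+\sum_l(L-l+1)v_{m,l}+L\xi\le\frac{L+2}{2a}\Big(v_{m,0}+\sum_l\eta_lv_{m,l}\Big)+L\xi.
$$
Because the pieces of $C_l$ are used equally often, on $\mathcal G$ we also have
$$
\frac{|\widehat S\cap X|}r\le1-y+\frac x{M_0}\sum_m\sum_lf_{m,l}+o(1).
$$
Take expectations on $\mathcal G$, use (1) and (11), and let $r\to\infty$. For every $R_0$ and every $M\ge M_0$, this gives
$$
\rho_{\mathrm{ind}}(M,R_0)\le1-y+\frac{y\alpha}{2a}\cdot\frac{L+2}L+\frac2\Lambda.
$$
As $L,\Lambda\to\infty$, the right side tends to $1-y+y^2/(2\kappa)=\Psi(\kappa)$.

**Part (b).** Fix $d\ge2$, and let $b=\lceil(\gamma R_0)^{1/(d-1)}\rceil$. Index the hypotheses by $[b]^d$. For each line $J$ parallel to a coordinate axis, form a layer with two groups, $J$ and its complement. This gives $db^{d-1}=O(R_0)$ layers, which is eventually at most $M$.

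Put $t=1/b$ and $s=2/(\gamma b)$. Under the distribution $\mathbb Q$, each hypothesis belongs to $X$ independently with probability $s$, and $P=p^X$. Let $\mathbb Q_J$ be the same distribution, except that the hypotheses in $J$ belong to $X$ with probability $t$. With null set $J$, the distribution $\mathbb Q_J$ lies in $\mathrm{ind}$.

If $\widehat S$ meets $J$, the corresponding layer has FDP at least $1/2$ under $\mathbb Q_J$. So any valid procedure has $\mathbb Q_J\{\widehat S\cap J\ne\varnothing\}\le2\alpha$.

Let $E_J=\{|X\cap J|=1\}$. Given $E_J$, the data have the same distribution under $\mathbb Q$ and $\mathbb Q_J$. Since $\mathbb Q_J(E_J)=(1-1/b)^{b-1}\ge1/\mathrm e$, we get
$$
\mathbb Q\{\widehat S\cap J\neq\varnothing\mid E_J\}\le2\mathrm e\,\alpha. \tag{12}
$$

From now on work under $\mathbb Q$. Put $\theta=(1-s)^{b-1}$, so that $\mathbb Q(E_J)=bs\theta$ and $\theta\to\mathrm e^{-2/\gamma}$. Let $N_i$ be the number of lines through $i$ that contain no point of $X\setminus\{i\}$. Then $N_i\sim\mathrm{Binomial}(d,\theta)$, independently of whether $i\in X$. Summing (12) over the lines gives
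$$
\sum_i\mathbb E\big[N_i\,\mathbf 1\{i\in\widehat S\cap X\}\big]\le2\mathrm e\,\alpha\cdot d\theta\cdot ns.
$$
Since $\mathbb E|N_i-d\theta|\le\sqrt{d\theta}$, it follows that
$$
\mathbb E|\widehat S\cap X|\le\big(2\mathrm e\,\alpha+(d\theta)^{-1/2}\big)\,ns.
$$

Now $|X|/(ns)\to1$ in probability, and $ns/2=nt/\gamma\ge R_0$. By (6), with probability tending to one, $\mathrm{BH}_\gamma(P)=X$ and $|X|\ge R_0$. So (1) implies $\mathbb E|\widehat S\cap X|\ge(1-o(1))\rho\,ns$. Therefore
$$
\limsup\rho_{\mathrm{ind}}(M,R_0)\le2\mathrm e\,\alpha+\mathrm e^{1/\gamma}d^{-1/2}.
$$
Letting $d\to\infty$ completes the proof. ∎
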